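# Inheriting an Address Book: How Popularity Can Abort the Emergence of Cooperation without Refusal

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *sequential prisoner's dilemma* of Chavalarias (2005), agents record cooperative partners in address books and altruists live on their popularity. A newborn receives its parent's strategy but not its book. We ask what happens when it receives both. We study the stochastic model without mutation as the population size $N$ tends to infinity. A small but diverging number $N^{o(1)}$ of altruists enters a non-cooperating mixture of selfish agents and reciprocators. Inheritance never lowers the growth factor $\rho$ of rare altruists. Suppose however that $1<\rho<\theta\Lambda_S$, where $\theta$ is the survival probability and $\Lambda_S$ is the growth factor of a selfish family that knows an altruist. Then, with probability tending to one, the altruists peak at $N^{\beta+o(1)}$, where $\beta=\log(\rho/\theta)/\log\Lambda_S<1$. They die out afterwards, and the population ends up entirely selfish. The threshold is sharp: if $\rho>1$ and $\rho\ge\theta\Lambda_S$, they reach $N^{1-o(1)}$.

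## *Introduction*

A newcomer who copies a successful agent often copies its contacts along with its behavior. An apprentice takes over a list of suppliers, and a young animal associates with its mother's associates. Such transmission should matter most where knowing whom to call is what keeps cooperation alive.

The model of Chavalarias (2005) is a clear case. Nobody can refuse an interaction, and altruists make up for being exploited by appearing in many address books. Cooperation emerges in two steps: reciprocators drift neutrally among selfish agents, and then altruists spread thanks to the reciprocators' calls. Every book starts empty, so each generation must find the altruists again.

Passing books on to children looks like a help to this mechanism, and the invasion fitness says that it is. We prove that, in an explicit domain of parameters, it stops the second step and undoes the first. The name of an old altruist becomes the property of a selfish family. Such families overrun the society while altruists are still a vanishing fraction of it.

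## 1. Inherited links in dynamic population games

### 1.1 The prisoner's dilemma with copied links

Cavaliere et al. (2012) let a newcomer copy the strategy and the neighbors of a role model in an undirected network. Their simulations show repeated collapses of cooperation, and their weak-selection formula shows that faithful copying of links favors defectors. Ilany and Akçay (2016) proposed social inheritance as an explanation of animal networks. Akçay (2018) showed that, in such networks, cooperation selects for the random links that then destroy it.

The idea that copied links can harm cooperation is therefore known. These studies do not determine how far a growing population of rare altruists gets when selection is not weak.

### 1.2 Invasions that do not succeed

A mutant with positive invasion fitness is normally expected to reach a positive frequency. It may be eliminated afterwards, as when "the resident strikes back" (Mylius and Diekmann 2001). It may also be stopped earlier by a faster mutant. The latter effect is described on a logarithmic scale by Durrett and Mayberry (2011), Champagnat et al. (2021) and Coquille et al. (2021), and we borrow that scale.

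In our setting there is no second mutant. The invader creates its competitor by being known. The competitor's size comes from exponential growth over a geometric lifetime, a classical source of power laws (Reed and Hughes 2002).

We obtain the exact threshold for this failure and the exact exponent of the peak, and we prove extinction throughout the domain of failure. The proofs concern the agent-based process itself and use no stationary-environment approximation.

## 2. The model: how to bequeath an address book

### 2.1 The game and the strategies

Mutual cooperation pays $r$ to each player and mutual defection pays $p$. A defector facing a cooperator gets $1$, and the cooperator gets $0$. We assume $0<p<r<1$ and $p+r\le1$, and we fix $e,\theta\in(0,1)$. There are $N$ agents, and a period has three stages.

1. Each agent makes one *call* as first mover. An agent with a non-empty book is *connected*. With probability $1-e$, a connected agent calls a uniformly chosen name in its book. All other calls are *random*: they go to a uniformly chosen other agent, who is treated as a stranger.
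2. Every call is answered. If the answer is cooperative, the caller lists the partner and becomes its *friend*.
3. Each agent dies with probability $1-\theta$, and its name is erased from all books. Each vacant place independently receives a child. The parent is drawn among the agents of the period, proportionally to their total payoffs in that period.

| | Calling a stranger | Calling from the book | Answering |
|---|---|---|---|
| **Selfish** | defects | defects | defects |
| **Reciprocator** | defects | cooperates | copies the caller |
| **Altruist** | cooperates | cooperates | cooperates |

*Table 1: behaviors as long as the share of reciprocators has not exceeded $p/r$.*

Beyond that share, everybody cooperates with strangers. The detailed rules in that domain play no role here.

A child always has its parent's type. In the **original model** its book is empty. In the **model with inheritance** it receives a copy of its parent's updated book, without the names of the dead.

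### 2.2 The initial state

We start where the neutral step ends. There are $\lfloor\delta N\rfloor$ reciprocators, with $0<\delta<p/r$. There are $n$ altruists, with
$$n\to\infty,\qquad n=N^{\sigma+o(1)},\qquad 0\le\sigma<1 .$$
The other agents are selfish, and all books are empty.

> **Box 1: Notation**
>
> $A_t$ and $R_t$ are the numbers of altruists and reciprocators at period $t$. "W.h.p." means with probability tending to one as $N\to\infty$, the other parameters being fixed. Put
> $$u=1-e,\qquad d=1-\theta,\qquad \nu=d/(2p).$$
> In a defecting population, a unit of payoff yields $\nu$ children on average. Put also
> $$\Lambda_S=1+\nu u(1-p),\qquad \Lambda_R=1+\nu u(r-p),\qquad \Lambda_*=1+\nu(1-p).$$
> These are the mean numbers of successors (the agent itself and its children) of a connected selfish agent, of a connected reciprocator, and of a reciprocator who has just discovered an altruist.

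## 3. Analytical study of the model

Proofs are collected in the appendix.

### 3.1 The fitness of rare altruists

Consider a rare altruist with $k$ names. Let $\xi$ indicate that its own call succeeds, and let $k^+$ be the size of its book after the call.

- If $k\ge1$, then with probability $u$ it uses its book, and $(\xi,k^+)=(1,k)$.
- Otherwise $(\xi,k^+)$ equals $(1,k+1)$ with probability $\delta$ and $(0,k)$ with probability $1-\delta$.

After deaths it has $k'\sim\mathrm{Bin}(k^+,\theta)$ names.

Give a value $f(k)$ to this altruist and a value $h(k)$ to each reciprocator who lists it. With inheritance, the expected values one period later are
$$M\binom fh(k)=\mathbb E\binom{(\theta+\nu r\xi)f(k')+\theta\delta\Lambda_*h(k')}{\nu ur f(k')+\theta\Lambda_Rh(k')} .$$
In the original model they are
$$M^\circ\binom fh(k)=\mathbb E\binom{\theta f(k')+\nu r\xi f(0)+\theta^2\delta h(k')}{\nu urf(0)+\theta^2h(k')} .$$
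Let $\rho$ and $\rho^\circ$ be the spectral radii of $M$ and $M^\circ$ for the norm $\sup_k\max(|f(k)|,|h(k)|)\exp(-\sqrt k)$.

**Proposition 1:** We have $\rho\ge\max(\rho^\circ,\theta\Lambda_R)$. In the model with inheritance, if $\rho<1$, the altruists die out w.h.p. If $\rho>1$, there is $\varepsilon>0$ such that w.h.p. $A_t=n\rho^tN^{o(1)}$ for all $t\le\varepsilon\log N$.

In particular, when $\theta u(r-p)>2p$, inheritance lets altruists grow at every $\delta>0$.

### 3.2 When the second step takes off

**Proposition 2:** W.h.p. $\max_tA_t=N^{1-o(1)}$ in each of the following cases.

a) In the original model, if $\rho^\circ>1$. This holds whenever
$$\delta>\frac pr\cdot\frac{2(1-\theta^2)}{u\theta^2}.\tag{1}$$

b) In the model with inheritance, if $\rho>1$ and $\rho\ge\theta\Lambda_S$.

### 3.3 When it aborts

The next proposition is our main result.

**Proposition 3:** In the model with inheritance, suppose that $1<\rho<\theta\Lambda_S$. Put
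$$\beta=\frac{\log(\rho/\theta)}{\log\Lambda_S},\qquad \beta_\sigma=\max\Big\{\beta,\ \sigma+(1-\sigma)\frac{\log\rho}{\log(\theta\Lambda_S)}\Big\},\qquad \chi=\frac{\log\rho}{\log(\Lambda_S/\theta)} .$$
Then $\beta_0=\beta$ and $\beta_\sigma<1$. There is a constant $K$ such that, w.h.p.:

a) $\max_{t\ge0}A_t=N^{\beta_\sigma+o(1)}$.

b) After $\lceil K\log N\rceil$ periods there is no altruist, and there are at most $N^{1-\chi+o(1)}$ reciprocators.

c) The share of reciprocators never exceeds $p/r$, and the population ends up entirely selfish.

d) If $\sigma=0$, some altruist has $N^{1-o(1)}$ selfish friends at some time.

Here is the idea for $\sigma=0$. At time $t$, the age $a$ of the oldest altruist satisfies $\rho^{t-a}\theta^a\approx1$. Its selfish friends number about $\Lambda_S^a$. They fill the population when the altruists number
$$\rho^t\approx(\rho/\theta)^a\approx N^\beta .$$
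From then on they raise the mean payoff and push out the reciprocators, from whom the altruists draw their income. Much of the proof consists in showing that no rebound repairs this.

Part c) should be compared with a population that receives no altruist at all. There $R_t$ is a martingale until it exceeds $pN/r$, so it does exceed this level with probability at least $\delta-o(1)$. Adding altruists of positive fitness brings this probability down to $o(1)$.

### 3.4 The extent of the domain

**Corollary:**

a) Fix $e,\theta,r$. If $p$ is small enough, Proposition 3 applies to every $\delta\in(0,p/r)$.

b) If $\theta u(r-p)>2p$, it applies to every small enough $\delta>0$, and $\beta\to\log\Lambda_R/\log\Lambda_S$ as $\delta\to0$. As $\theta\to1$, this limit tends to $(r-p)/(1-p)$.

For $\theta=0.99$ and $e=0.3$, condition (1) holds on $94\%$ of the interval $(0,p/r)$. For small $p$, inheritance thus turns success into failure on all of that range.

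As an example, add $p=0.02$, $r=0.5$, $\delta=0.003$ and $\sigma=0$. With empty books at birth, the altruists reach $N^{1-o(1)}$. With inherited books, they peak between $N^{1/2}$ and $N^{2/3}$ and then disappear.

## 4. Conclusions

### 4.1 Popularity that outlives its discoverer

With empty books at birth, an altruist gains friends one encounter at a time. With inherited books its friends multiply, and those who exploit it multiply fastest. Erasing the book at birth is therefore an essential part of the explanation of cooperation by popularity.

### 4.2 Fitness is not enough

The condition $\rho>1$ compares altruists with the average resident. A second comparison is needed, with the residents who know an altruist. This is what the threshold $\theta\Lambda_S$ expresses.

### 4.3 Perspectives

Our statements are asymptotic and determine exponents only. Proposition 2 does not describe the state that follows a successful take-off. Recurrent mutation and imperfect copying of books are not treated.

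# Mathematical Appendix

Books are inherited unless stated otherwise. Let $X_t$ and $Y_t$ count the connected reciprocators and the connected selfish agents. Put
$$U=A+X,\qquad Q=R+U .$$
Fix $K>0$, $c\in(0,1/3]$, $\delta_+\in(\delta,p/r)$ and a small $\eta>0$. The lemmas hold for every such choice. Let $T=K\log N$, and let $\tau$ be the first period with $U>N^{1-c}$ or $R>\delta_+N$. Up to time $T\wedge\tau$, non-altruists list only altruists, and a book has at most $T$ names.

A prime denotes the next period, one-step expectations are conditional on the current state, and $C$ denotes constants. Each birth is *attributed* to one interaction of the parent, chosen proportionally to its payoff. Polynomially small failure probabilities are summed over tuples of periods without comment. An empty maximum is $0$.

## I. The operator

***Lemma 1:***

a) $\rho$ is continuous in $(\delta,p)$, including at $\delta=0$. It is the limit of the spectral radii of the truncations of $M$ to $k\le L$. The same holds for $\rho^\circ$.

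b) For $\rho_1>\rho$, there are nondecreasing $f,h$, with values between $1$ and $C\exp\sqrt k$, such that $M(f,h)\le\rho_1(f,h)$.

c) $\rho$ is at least $\rho^\circ$, at least $\theta\Lambda_R$, and at least the Perron root of
$$M_2=\theta\begin{pmatrix}\theta+\nu r(u+e\delta)&\theta\delta\Lambda_*\\ \nu ur&\theta\Lambda_R\end{pmatrix}.$$

**Proof:** Since $\mathbb E\exp\sqrt{k'}=o(\exp\sqrt k)$, each operator is the norm limit of the operators obtained by keeping only its rows $k\le L$. Both are therefore compact. The spectral radius is continuous at every compact operator (Newburgh 1951), which gives a).

The pair $(\xi,k^+)$ is stochastically increasing in $k$ and in $\delta$. Hence $M$ preserves the cone of nonnegative nondecreasing pairs. With $v=(\exp\sqrt k,\exp\sqrt k)$, the pair $\sum_m\rho_1^{-m}M^mv$ proves b).

On this cone $M^\circ\le M$, so $(M^\circ)^mv\le M^mv$ and $\rho^\circ\le\rho$. Next, $M(0,1)\ge\theta\Lambda_R(0,1)$. Finally, $M(k\varphi)\ge kM_2\varphi$ for every positive $\varphi\in\mathbb R^2$. ∎

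## II. One period

With $y=Y/N$, put $w=2p+(1-2p)uy$ and
$$g_0=\theta+\frac{dp(2-uy)}{w},\qquad g_i=g_0+(\Lambda_i-1)\frac{2p}{w}\quad(i=S,R).$$
Let $G_i(s,t)$ be the product of $g_i$ over the periods $s,\dots,t-1$, for $i=0,S,R$. Define $\lambda_i$ by $\Lambda_i=\theta^{-\lambda_i}$, and put $\kappa=\lambda_R/\lambda_S<1$. Then
$$\theta\le g_0\le1\le g_S\le\Lambda_S,\qquad g_0\le g_R\le g_S^\kappa,\qquad g_i\ge\Lambda_i\,g_0^{1+\lambda_i}.\tag{2}$$

The first chain is a direct computation. For the second,
$$g_R\le1+\frac{r-p}{1-p}(g_S-1),$$
and the right side is the chord of the concave function $z^\kappa$ over $[1,\Lambda_S]$. For the third,
$$g_i\ge g_0+(\Lambda_i-1)\frac{g_0-\theta}{d},$$
and the right side is the chord of the convex function $\Lambda_iz^{1+\lambda_i}$ over $[\theta,1]$.

Let $\pi$ be an agent's payoff and let $\bar w\ge2p$ be the mean payoff. Let $\pi^\circ$ be the part of $\pi$ that comes from the agent's own call and from random calls by non-altruists.

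***Lemma 2:*** Before $\tau$, a connected agent of type $i\in\{S,R\}$ satisfies
$$\theta+d\,\mathbb E(\pi^\circ/\bar w)=g_i+O(N^{-c}).$$
Moreover $\mathbb ER'\le(g_0+O(N^{-c}))R+CU$. With probability $1-O(N^{-10})$, nobody receives more than $\log N$ random calls, and
$$\bar w=w+O(N^{-c}),\qquad R'=g_0R+O(N^{1-c}),$$
$$U/C-C\log N\le A'\le U'\le C(U+\log N),$$
$$R/C-C\log N\le R'\le C(Q+\log N).$$
The same holds in the original model.

**Proof:** The calls are independent, and each distributes a total payoff between $2p$ and $2$. This total is $1$ when a selfish agent uses its book, and $2p$ for a call between non-altruists. The other calls number $O(U)$ on average. A given agent receives on average $1-uy+O(N^{-c})$ random calls from non-altruists.

Given the calls, the $N$ places are updated independently, and an agent has $d\pi/\bar w$ children on average. This gives the means. The deviation bounds follow from the inequalities of Hoeffding and Chernoff, applied first to the calls and then to the places. For the lower bound on $A'$, note that each connected reciprocator pays $r$ to an altruist with probability $u$. ∎

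Since $g_0\le1$, w.h.p. $R\le(\delta+o(1))N$ up to $T\wedge\tau$. So only $U$ can trigger $\tau$.

## III. Families of friends

***Lemma 3:*** W.h.p. the following hold for all $s<t\le T\wedge\tau$.

a) Let $i\in\{S,R\}$, and let $n_s$ be $A_s$ times the share of type $i$ at time $s$. Suppose that $n_s\theta^{t-s}G_i(s,v)\ge N^\eta$ for all $v\in[s,t]$. Then at time $t$ at least $N^{-\eta}n_s\theta^{t-s}G_i(s,t)$ agents of type $i$ list an altruist who was alive at time $s$.

b) $Y_t\le N^\eta\max\{A_v(\theta\Lambda_S)^{t-v}:\ v<t,\ A_v\theta^{t-v}\ge N^{-\eta}\}$.

c) If $R_v\ge N^\eta U_v$ for $s\le v<t$, then $R_t\le N^\eta R_sG_0(s,t)$.

**Proof:** a) Every agent calls at random with probability at least $e$. The events that different altruists receive a random call from type $i$ in period $s$ are negatively correlated. So, with probability $1-O(1/n_s)$, there are at least $n_s/C$ disjoint pairs made of an altruist $j$ and such a caller, both alive at time $s+1$.

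Let $z_j$ be $0$ once $j$ is dead. Before that, let it be the number of living members of the family formed by the caller and its descendants, disregarding births attributed to calls from altruists. These families are disjoint, and their members list $j$. With $\epsilon=O(N^{-c})$,
$$\mathbb Ez_j'=(1+\epsilon)\theta g_iz_j,$$
$$\mathbb Ez_j'z_l'\le(1+\epsilon)\theta^2g_i^2z_jz_l\quad(j\ne l),$$
$$\mathbb Ez_j'^2\le(1+\epsilon)\theta g_i^2z_j^2+Cz_j .$$
Indeed, given the calls, places are updated independently and each goes to the successors of a single agent. Also, the payoffs $\pi^\circ$ have bounded second moments, and their covariances are at most $O(1/N)$.

Put
$$\zeta_j(v)=\frac{z_j(v)}{\theta^{v-s-1}G_i(s+1,v)} .$$
Stop these processes at $\tau$, or when $n_s\theta^{t-s}G_i(s,v)<N^\eta$. Iterating gives, at time $t$,
$$\mathbb E\zeta_j=1+O(TN^{-c}),\qquad \mathbb E\zeta_j\zeta_l\le1+O(TN^{-c}),\qquad \mathbb E\zeta_j^2\le CTn_sN^{-\eta}.$$
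For the last bound, the term $Cz_j$ of period $v$ contributes at most $C\theta^{-(t-s)}\mathbb E[\zeta_j(v)/G_i(s,v)]$, the expectation being restricted to the unstopped event. Chebyshev's inequality now gives $\sum_j\zeta_j\ge n_s/C$, except with polynomially small probability.

b) Consider the entries written by selfish agents in period $v$. They have on average at most $CA_v(\theta\Lambda_S)^{t-v}$ copies at time $t$. The probability that any copy remains is at most $A_v\theta^{t-v}$. Apply Markov's inequality.

c) Apply Markov's inequality to $R_v/G_0(s,v)$, stopped when the condition fails, using Lemma 2. ∎

## IV. Lower bound on the initial growth

Call a state *quiet* if $U+Y\le N^{1-c}$ and $|R/N-\delta|\le N^{-c}$.

***Lemma 4:*** Let $1<\rho_-<\rho$. There is $m$ such that, w.h.p., $A_t\ge n\rho_-^t$ at every multiple $t\le T$ of $m$ that is preceded only by quiet states. The same holds in the original model, with $\rho^\circ$ in place of $\rho$.

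**Proof:** Consider a block of $m$ periods, and an altruist whose book is empty at the start of the block. Its *line* is defined recursively. It contains:

- this altruist;
- every reciprocator who calls an altruist of the line at random;
- the children of members, except children of altruists attributed to calls from outside the line.

Follow two such lines. Say that a *collision* occurs if a reciprocator met through a random call is already connected, listed by someone, or previously met. Say also that one occurs if an existing member calls an altruist at random or is called at random by one. At most $TA$ reciprocators are listed. So the probability of a collision is $O(TN^{-c})$ per member and period, as long as the lines have at most $N^{c/4}$ members.

Without collisions, the lines involve disjoint sets of agents, and each reciprocator of a line lists at most one name. Three kinds of counts occur:

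- the reciprocators who discover a given altruist;
- the random calls received by a given reciprocator;
- the children attributed to a given payoff $\pi$.

These are multinomial counts with cell probabilities $O(1/N)$. They can be coupled with independent Poisson variables of means $\delta$, $1$ and $\nu\pi$. The resulting ideal line does not depend on $N$, and its size after $m$ periods has all moments. Hence any two lines can be coupled with two independent ideal lines, with a polynomially small probability of error. If the state ceases to be quiet, we continue the lines by the ideal rules.

By the definitions in Section 3.1, the means of an ideal line evolve by $M$, or by $M^\circ$ in the original model. The truncations of these operators are primitive. By Lemma 1a, for large $m$ an ideal line ends the block with on average more than $\rho_-^m$ altruists whose books are empty. This remains true when that number is capped by a large constant.

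By Chebyshev's inequality, $a$ altruists with empty books produce at least $\rho_-^ma$ such altruists by the end of the block. The exceptional probability is $C/a$ plus a polynomially small term. The sum over all blocks is $O(1/n)+o(1)$. ∎

## V. Upper bounds by counting paths

An altruist who calls a connected reciprocator helps it to copy its book, and this benefits further altruists. To control this feedback we count paths.

Let $H$ be the directed graph on altruists and reciprocators in which $i\to j$ when $i$ lists $j$. Let $H^+$ be this graph after the calls and before the deaths. The edges of $H^+\setminus H$ are *new*. We use two facts.

**Successors.** Newborns have no incoming edges. So if $H^+$ is acyclic, then $H'$ is acyclic. Every path of $H'$ then comes from a path $(i_0,\dots,i_\ell)$ of $H^+$, by keeping $i_0$ or replacing it with a child. Given the calls, the mean number of successors of this path is at most
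$$\theta^\ell\big(\theta+d\pi_{i_0}/\bar w\big).\tag{3}$$

**Cutting.** Any $m$ given edges with distinct tails are all new with probability at most $(N-1)^{-m}$. Removing the new edges from a path or a cycle of $H^+$ leaves paths of $H$, possibly single vertices. We call them *pieces*.

In both proofs below, we abandon the process if $H^+$ has a cycle or if someone receives more than $\log N$ random calls. Expectations are restricted to the complementary event, on which $\pi^\circ\le C\log N$.

***Lemma 5:*** W.h.p., for all $t\le T$ with $n\max(1,\rho^t)\le N^{1-6\eta}$, we have $U_t\le N^{2\eta}n\rho^t$, and $H_t$ is acyclic with no path longer than $2/\eta$.

**Proof:** Take $c\le\eta$. Choose $\rho<\rho_1<\rho_2$ with $(\rho_2/\rho)^T\le N^\eta$. Choose $\delta_+$ so that $\rho(\delta_+)<\rho_1$. Let $(f,h)$ be given by Lemma 1b at $\delta_+$. Let $(\varphi_A,\varphi_R)$ be a Perron vector of $M_2$ at $\delta_+$, with entries at least $1$. On the relevant range of $k$, both $f$ and $h$ are $N^{o(1)}$.

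Let altruist $j$ have $k_j$ names and $F_j$ reciprocator friends. Let $a(P)$ be the number of altruists on a path $P$, and put $B=N^\eta$. Define
$$V=\sum_j\big[f(k_j)+F_jh(k_j)\big],\qquad W=\sum_PB^{a(P)}\varphi_{\text{type of }i_0},\qquad Z=V+W .$$
The second sum runs over the paths of $H$ that end at an altruist and have $a(P)\ge2$. Let $W^+$ be the same sum in $H^+$. We work while $Z\le N^{1-3\eta}$. Since $U\le V$, Lemma 2 lets us assume that $R+A\le\delta_+(N-1)$.

*Rare configurations.* Let $\Psi$ be the sum of $B^{a(P)}$ over all pieces that contain an altruist. No edge joins two reciprocators, so $\Psi\le(1+T)BZ$. By cutting, a cycle appears with probability at most
$$\sum_{m\ge1}\frac{\Psi(\Psi+R)^{m-1}}{(N-1)^m}\le \frac{C\Psi}{N}.$$

Call a path of $H^+$ *compound* if at least two of its pieces contain altruists. The compound paths have mean total weight at most
$$C\sum_{m\ge1}(m+1)^2\frac{\Psi^2(\Psi+R)^{m-1}}{(N-1)^m}\le \frac{C\Psi^2}{N}\le N^{-\eta+o(1)}Z .$$
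Any other path counted in $W^+$ is either old, or an old path preceded by one new reciprocator. In particular $\mathbb EW^+\le CZ$.

*The term $V$.* We use $d/\bar w\le\nu$ and the monotonicity of $f$ and $h$. Conditioning on a birth at some place can only shorten a book. If we leave out the payoffs received from calls by altruists, the contributions to $\mathbb EV'$ are bounded by those defining $M$ at $\delta_+$, up to a factor $1+O(A/N)$.

Each call left out corresponds to a path altruist $\to j$, or altruist $\to$ reciprocator $\to j$, in $H^+$. Hence
$$\mathbb EV'\le(\rho_1+o(1))V+N^{o(1)}B^{-2}\,\mathbb EW^+ .$$

*The term $W$.* Apply (3), and split the payoff of $i_0$ into $\pi^\circ$, calls from the books of reciprocators, and calls by altruists. Charge each call of the last two kinds to the path extended backwards by the caller.

Calls by altruists contribute at most $C\,\mathbb EW^+/B$. Compound paths contribute $o(Z)$. Up to a factor $1+o(1)$, the remaining contributions per unit of $B^{a(P)}$ are as follows.

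- An old path starting at an altruist, together with its extensions by a new reciprocator, contributes at most $\theta(\theta+\nu r(u+e\delta_+))\varphi_A+\theta^2\delta_+\Lambda_*\varphi_R$.
- An old path starting at a reciprocator contributes at most $\theta\nu ur\varphi_A+\theta^2\Lambda_R\varphi_R$.

These are the entries of $M_2\varphi$, which is at most $\rho_1\varphi$ by Lemma 1c.

Altogether $\mathbb EZ'\le\rho_2Z$, and $Z_0=f(0)n$. The maximal inequality for nonnegative supermartingales gives $Z_t\le N^\eta n\rho_2^t$ throughout, w.h.p. In the stated range this is below $N^{1-3\eta}$. Finally, $W\le N$ forces $a(P)\le1/\eta$. ∎

***Lemma 6:*** Fix $\ell_0\ge1$. W.h.p. the following holds for all $s_*\le s_0\le t\le T\wedge\tau$. Suppose that $H_{s_*}$ is acyclic with no path longer than $\ell_0$, and that $Q\le N^{1-c}$ on $[s_*,t)$. Put $J_{s_0}=U_{s_0}$, and $J_s=U_sQ_s/N$ for $s>s_0$. Then
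$$U_t\le N^{3\eta}\max\big\{J_s\theta^{t-s}G_S(s,v)^\kappa:\ s_0\le s\le v\le t,\ J_s\theta^{v-s}\ge N^{-\eta}\big\}.$$

**Proof:** *One step.* For $B\ge1$, let $\Phi=\sum_PB^{|P|}$, summed over the paths of $H$ with $|P|\ge1$ edges. Mark any set of edges of $H$, and let copies of marked edges be marked. Let $\Phi_{\rm mark}$ be the part of $\Phi$ due to paths whose last edge is marked. Let $\Phi'_{\rm new}$ be the part of $\Phi'$ due to paths whose last edge is a new edge or a copy of one.

If $B(\Phi+Q)\le2N^{1-c/4}$, then a cycle appears with probability at most $C(\Phi+Q)/N$, and
$$\mathbb E\Phi_{\rm mark}'\le\big(\theta g_S^\kappa+C/B+N^{-c/5}\big)\Phi_{\rm mark},\qquad \mathbb E\Phi_{\rm new}'\le CB\log N\,\frac{(\Phi+A)(\Phi+Q)}N .\tag{4}$$

To see this, apply (3). The difference $\pi_{i_0}-\pi^\circ_{i_0}$ is at most the in-degree of $i_0$ in $H^+$. Extending a path backwards keeps its last edge and multiplies its weight by $B$, which gives the term $C/B$.

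For an old path, $i_0$ is connected. So Lemma 2 and (2) give
$$\theta+d\,\mathbb E(\pi^\circ_{i_0}/\bar w)\le g_S^\kappa+O(N^{-c}).$$
This also holds when $i_0$ is an altruist, because then $\mathbb E\pi^\circ_{i_0}\le ur+O(N^{-c})$.

For the other paths we use cutting. Each additional piece costs a factor $B(\Phi+Q)/(N-1)$, and the pieces that contain an altruist have total weight at most $\Phi+A$. Summing over the number of pieces gives (4).

*Paths remain short.* Suppose that at some time no path is longer than $\ell$. Take $B=N^{c/(4\ell)}$, so that $\Phi\le N^{1-3c/4+o(1)}$ at that time. While $\Phi\le N^{1-c/2}$, inequality (4) gives
$$\mathbb E\Phi'\le C(\Phi+N^{1-c}),$$
with $C$ independent of $\ell$. So there is $\varepsilon>0$, independent of $\ell$, such that $\Phi\le N^{1-c/2}$ during the next $\varepsilon\log N$ periods, except with polynomially small probability. During these periods no path is longer than $4\ell/c$. Repeating this a bounded number of times bounds all path lengths by a constant up to time $t$.

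*Cohorts.* Now take $B=\log N$, so that $\Phi\le N^{o(1)}U$. Let cohort $s$ consist of the edges created in period $s$ and their copies. Include the edges of $H_{s_0}$ in cohort $s_0$.

By (4) and Markov's inequality, cohort $s$ has at most $N^\eta J_s\theta^{v-s}G_S(s,v)^\kappa$ edges in period $v$. Its edges point to a fixed set of agents, of mean size at most $N^{o(1)}J_s$. So it is extinct in period $v$ if $J_s\theta^{v-s}<N^{-\eta}$. This bounds $X_t$.

An altruist earns payoffs only along edges of $H^+$. By Markov's inequality, the altruists born in period $v$ and alive at time $t$ number at most $N^\eta\theta^{t-v}$ times the number of edges of $H_v^+$. Those surviving from time $s_0$ number at most $N^\eta\theta^{t-s_0}U_{s_0}$. Summing these bounds proves the lemma. ∎

## VI. Proofs of Propositions 1 and 2

The inequality in Proposition 1 is Lemma 1c. If $\rho<1$, Lemma 5 gives $U_T<1$ for large $K$.

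By Lemma 2, as long as $U+Y$ stays below $N^{1-c}$, the state is quiet with parameter $c/2$. If $\rho>1$, Lemmas 5 and 3b show that this lasts at least $\varepsilon\log N$ periods, for suitable $c$ and $\varepsilon$. Lemmas 4 and 5 then give $A_t=n\rho^tN^{o(1)}$, with Lemma 2 covering the periods inside blocks.

If moreover $\rho\ge\theta\Lambda_S$, Lemmas 5 and 3b give $U_t+Y_t\le n\rho^tN^{o(1)}$. So the same growth continues until $n\rho^t=N^{1-c}$, for any $c>0$. This proves Proposition 2b.

In the original model entries are never copied. While $A\le N^{1-c}$, we thus have $X+Y\le CTN^{1-c}$ w.h.p., and the state is quiet with parameter $c/2$. If $\rho^\circ>1$, Lemma 4 forces $A$ above $N^{1-c}$.

Finally, on nonnegative constant pairs $M^\circ$ dominates the matrix
$$\begin{pmatrix}\theta&\theta^2\delta\\\nu ur&\theta^2\end{pmatrix},$$
whose Perron root exceeds $1$ exactly when (1) holds. ∎

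## VII. Proof of Proposition 3

Write $\rho=\theta^{-\alpha}$. Then
$$0<\alpha<\lambda_S-1,\qquad \kappa\le\beta=\frac{1+\alpha}{\lambda_S}<1,\qquad \chi=\frac{\alpha}{1+\lambda_S}.$$
Also $\beta_\sigma=\max\{\beta,\ \sigma+(1-\sigma)\alpha/(\lambda_S-1)\}$, which gives $\beta_0=\beta$ and $\beta_\sigma<1$. Define $\tau$ with some $c<1-\beta_\sigma$.

### Passing to exponents

Measure time in units of $\log N/\log(1/\theta)$ periods. Consider the four functions
$$\log_N(U+\log^2N),\qquad \log_N(Q+\log^2N),\qquad \log_NG_S(0,\cdot),\qquad -\log_NG_0(0,\cdot),$$
interpolated linearly and frozen at $T\wedge\tau$.

By a diagonal argument, there are events of probability tending to one on which the lemmas eventually hold for each choice of their parameters in a countable dense set. In particular we may let $\eta\to0$ and $K\to\infty$ slowly. On these events the four functions are uniformly Lipschitz, by Lemma 2 and (2).

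Take any sequence of outcomes in these events. Take any subsequence along which the four functions converge locally uniformly, to $b,x,\Gamma,D$, and the rescaled $\tau$ converges in $[0,\infty]$. Write $\Gamma(s,t)$ and $D(s,t)$ for increments, and put
$$q=b+x-1 .$$
We have $0\le b\le x\le1$. By Lemma 2, $A=N^{b+o(1)}$ wherever $b>0$.

Before the exit time, (2) and Lemma 3 give the following.

- **(L1)** $D(s,t)\ge0$, $\ \Gamma(s,t)\ge0$, and $0\le\lambda_S(t-s)-\Gamma(s,t)\le(1+\lambda_S)D(s,t)$.
- **(L2)** If $0\le t-s\le b(s)$, then $b(s)-(t-s)+\Gamma(s,t)\le1$.
- **(L3)** $x+D$ is nonincreasing on any interval where $x>b$.
- **(L4)** If $x(s)>b(s)$, $t>s$ and $t-s+D(s,t)\le q(s)$, then
$$b(t)\ge q(s)+(\lambda_R-1)(t-s)-(1+\lambda_R)D(s,t).$$

Here (L2) is Lemma 3a for selfish agents, who number at most $N$. Property (L4) is Lemma 3a for reciprocators, whose hypothesis is checked with $G_R\ge G_0$. Boundary cases follow by continuity. Combining (L1) and (L2) gives
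$$(1+\lambda_S)\,D\big(s,s+b(s)\big)\ge\lambda_Sb(s)-1.\tag{5}$$

### Step 1: growth

Lemma 5 gives $b(t)\le\sigma+\alpha t$ while the right side is below $1$. By Lemma 3b, the exponent of $Y$ is then at most
$$\mu(t)=\max\{\sigma+\alpha s+(\lambda_S-1)(t-s):\ 0\le s\le t,\ t-s\le\sigma+\alpha s\}.$$
The maximum is attained at the smallest admissible $s$, so
$$\mu(t)=\min\{\sigma+(\lambda_S-1)t,\ (\sigma+\alpha t)/\beta\}.$$

Let $t_0$ solve $\mu(t_0)=1$. Then $\sigma+\alpha t_0=\beta_\sigma$. Up to any time before $t_0$, the state is quiet for some parameter. Lemma 4 therefore gives, on $[0,t_0]$,
$$b(t)=\sigma+\alpha t,\qquad \Gamma(0,t)=\lambda_St,\qquad D=0,\qquad x=1 .$$

### Step 2: reciprocators become rare

Take $t$ slightly larger than $t_0$. Then $\mu(t)>1$, and the maximizing $s$ is smaller than $t_0$. Hence (L2) forces $\Gamma(s,t)<\lambda_S(t-s)$. By (L1) and (L3), $x(t)<1$. By (L3) again, $x\le\max(x(t),1-c)<1$ from then until the exit time.

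Lemma 5 bounds the path lengths at this time $t$. So Lemma 6, with a smaller $c$, applies from every $s_0>t_0$. It gives:

- **(L5)** If $t>s_0>t_0$ and $b(t)>0$, there are $s_0\le s\le v\le t$ and a number $j$ with
$$v-s\le j,\qquad b(t)\le j-(t-s)+\kappa\Gamma(s,v).$$
Either $j=q(s)$, which is smaller than $b(s)$, or $s=s_0$ and $j=b(s_0)$.

### Step 3: the peak

Let $t_1\le\infty$ be the first zero of $b$ after $t_0$. We work before $t_1$ and before the exit time. Put
$$\psi(t)=b(t)+t-\kappa\Gamma(0,t).$$
The first alternative in (L5) gives $\psi(t)<\psi(s)$, and the second gives $\psi(t)\le\psi(s_0)$. So the maximum of $\psi$ on a compact interval starting at $s_0$ is attained at $s_0$. Thus $\psi$ is nonincreasing after $t_0$.

Since $\kappa\le\beta$, the function $b(t)+t-\beta\Gamma(0,t)$ is nonincreasing after $t_0$. By Step 1 it is constant before. Hence
$$b(t)\le b(s)-(t-s)+\beta\,\Gamma(s,t)\qquad(0\le s\le t).\tag{6}$$

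If $t\ge\sigma$, continuity provides $s\in[0,t]$ with $b(s)=t-s$. Then (L2) and (6) give $b(t)\le\beta$.

If $t<\sigma$, take $s=0$ to get
$$b(t)\le\sigma-t+\beta\min(\lambda_St,\ 1-\sigma+t)\le\sigma+\frac{(1-\sigma)\alpha}{\lambda_S-1}.$$

So $b\le\beta_\sigma<1-c$, and there is no exit up to time $t_1$.

### Step 4: no lasting rebound

We show that $t_1<\infty$. Suppose not, and let $b^*$ and $x^*$ be the upper limits of $b$ and $x$ at infinity. Both are smaller than $1$.

In (L5) we have $v-s\le b(s)$. So (L2) gives
$$\Gamma(s,v)\le1-b(s)+(v-s)\le1,$$
and therefore $t-s\le2$. For fixed $s_0$ and large $t$, the first alternative must hold, and $s\to\infty$ with $t$. Bounding $\Gamma(s,v)$ first by (L2) and then by (L1) gives
$$b(t)\le q(s)+\kappa(1-b(s)),\qquad b(t)\le\max(1,\lambda_R)\,q(s).\tag{7}$$

The first inequality yields $x^*\ge1-\kappa(1-b^*)>b^*$. If $x=b$ held at arbitrarily large times, (L3) would give $x^*\le b^*$. So let $v_0$ be the last time after $t_0$ at which $x=b$, or $v_0=t_0$ if there is none.

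On $[v_0,\infty)$ the function $x+D$ is nonincreasing, so $D$ is bounded. Then (5) gives $b^*\le1/\lambda_S$. The second inequality in (7) gives $b^*\le\max(1,\lambda_R)(b^*+x^*-1)$. Since $x^*<1$, this forces $\lambda_R>1$ and
$$1-x^*\le\frac{\lambda_R-1}{\lambda_R\lambda_S}.\tag{8}$$

We now show that the reciprocators lose more than (8) allows. Let $s>v_0$ and $\Delta=D(s,\infty)$. We claim that
$$\Delta\ge\frac{q(s)}2-\frac1{2\lambda_R\lambda_S}.\tag{9}$$
This is clear if $q(s)\le\Delta$. Otherwise take $t=s+q(s)-\Delta$. By (L4), by (5) at time $t$, and because $1/\lambda_S<\lambda_R$,
$$\lambda_Rq(s)-(\lambda_R-1)\Delta-(1+\lambda_R)D(s,t)\ \le\ b(t)\ \le\ \frac1{\lambda_S}+(1+\lambda_R)D(t,\infty).$$
Since $D(s,t)+D(t,\infty)=\Delta$, this is (9).

Let $s\downarrow v_0$. The number $1+b(v_0)-x(v_0)$ equals $1$ or $\beta_\sigma$, so it is at least $\kappa$. Therefore
$$1-x^*\ge1-x(v_0)+D(v_0,\infty)\ge\frac\kappa2-\frac1{2\lambda_R\lambda_S}=\frac{\lambda_R+1}2\cdot\frac{\lambda_R-1}{\lambda_R\lambda_S}.$$
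This contradicts (8).

### Step 5: extinction

We have $b(t_1)=0$ and $x(t_1)<1$. So $q<0$ on $[t_1,t_1+\varepsilon]$ for small $\varepsilon$. Apply Lemma 6 with $s_0$ the period corresponding to $t_1$. Only the terms with $s=s_0$ remain, and in these $v-s_0=o(\log N)$. Thus $U\le N^{-\varepsilon+o(1)}<1$ at time $t_1+\varepsilon$, and the altruists are extinct.

Now let $t\ge t_1+1$. If $x>b$ throughout $[t_0,t]$, then (L3) and (5) give
$$x(t)\le1-\frac{\lambda_S\beta_\sigma-1}{1+\lambda_S}\le1-\chi .$$
Otherwise let $v$ be the last time in $[t_0,t]$ with $x=b$. If $v\ge t_1$, then $x(t)=0$. If $v<t_1$, then (L3) and (5) give
$$x(t)\le b(v)-D(v,t)\le\frac{1+b(v)}{1+\lambda_S}<1-\chi .$$

### Step 6: conclusion

Every subsequential limit has peak $\beta_\sigma$ and a finite extinction time. The rescaled extinction times are bounded uniformly on the good events, for large $N$. Otherwise some sequence of outcomes would have a limit with $t_1=\infty$. This proves a) and b).

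After extinction all books are empty, and $R_t$ is a martingale until it exceeds $pN/r$. It does so with probability at most $N^{-\chi+o(1)}$, and otherwise it is absorbed at $0$. This proves c).

For d), take $t=t_0-\varepsilon$, and take $s$ with $\alpha s-(t-s)=\varepsilon$. By Markov's inequality, w.h.p. at most $N^{2\varepsilon}$ altruists survive from $s$ to $t$. By Lemma 3a, they have $N^{1-O(\varepsilon)}$ selfish friends between them. Let $\varepsilon\to0$. ∎

## VIII. The corollary and the example

At $\delta=0$ the truncations of $M$ are triangular, with largest diagonal entry $\theta\Lambda_R$. So $\rho\to\theta\Lambda_R<\theta\Lambda_S$ as $\delta\to0$. The condition $\theta u(r-p)>2p$ means $\theta\Lambda_R>1$. This proves b).

As $p\to0$, the operator $M/\nu$ converges in norm, uniformly in $\delta<p/r$, to the compact operator
$$(f,h)\mapsto\mathbb E\big(r\xi f(k'),\ urf(k')+\theta urh(k')\big),$$
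where $(\xi,k')$ is taken at $\delta=0$. This operator is triangular, with spectral radius $\theta ur$. Hence $\rho/\nu\to\theta ur$, whereas $\theta\Lambda_S/\nu\to\theta u$ and $\nu\to\infty$. This proves a).

In the example, $\Lambda_S=1.1715$ and $\Lambda_R=1.084$, and the right side of (1) is below $0.0024$. We use
$$\mathbb Ek'\le\theta(k+\delta),\qquad \mathbb E\xi\le\delta+uk,\qquad \mathbb E\xi k'\le\theta\big(\delta+(u+e\delta)k\big).$$
For $(f,h)=(1+4k,\ 5+10k)$, these give
$$M(f,h)\le(1.03+4.40k,\ 5.49+10.98k)\le1.1\,(f,h).$$
So $\theta\Lambda_R\le\rho\le1.1$, and $1/2<\beta<2/3$. ∎
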